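# On the Number of Inducing Variables when the Likelihood Depends on the Whole Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Matthews et al. (2016) showed that sparse variational inference remains well defined when the likelihood depends on every value of a Gaussian process. The size of the data set then no longer limits the number of inducing variables required. We determine what does, for log-concave likelihoods. Let $T$ bound the trace of the Hessian of the negative log likelihood, measured against the prior. We show that $\exp\Theta(T/\sqrt\varepsilon)$ sequentially chosen linear inducing variables are necessary and sufficient, in the worst case over kernels and index sets, to reach Kullback-Leibler divergence $\varepsilon$. For ordinary interdomain variables the same holds up to a logarithm in the exponent. With Gaussian noise $O(T^2/\varepsilon)$ variables suffice, so non-conjugacy has an exponential price. The lower bound is attained by a Cox process with a standard kernel. It persists when the prior conditional is replaced by an arbitrary Gaussian process.

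## 1 Introduction

The inducing variable method of Titsias (2009) was given a measure theoretic foundation by Matthews et al. (2016). Their treatment admits likelihoods of the whole latent function, such as those of Cox processes, and any inducing variables that are determined by that function. They proposed combining the two by using interdomain variables for Cox processes. Here we ask how many variables this takes. If the likelihood involves $N$ function values then $N$ inducing points are exact. If it involves all of them, it is not clear that any bound independent of the kernel exists.

We begin with notation. Let $X$ be a compact metric space and $P$ a centred Gaussian measure on $C(X)$, with kernel $K$ and reproducing kernel Hilbert space $H$. Write $k_x=K(x,\cdot)$. Each $v\in H$ defines a measurable linear functional $\hat v(f)\sim\mathcal N(0,|v|^2)$. Inducing points and interdomain variables are of this form. Gradients and traces are taken in $H$.

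A *sequential design* of size $M$ consists of orthonormal $v_1,\dots,v_M\in H$ and inducing variables $u_j=\hat v_j(f)$, where $v_j$ is a measurable function of $u_1,\dots,u_{j-1}$. The design is *fixed* if the $v_j$ do not depend on $u$, which is the usual interdomain setting. Either kind may depend on the data. Let $S$ be the span of the $v_j$ and $\Pi$ the projection onto it. By induction on $j$, the $u_j$ are independent standard normals under $P$, and $P(\cdot\mid u)$ is Gaussian with mean $\sum_j u_jv_j$ and Cameron-Martin space $S^\perp$. A *sparse approximation* is
$$Q=\int P(\cdot\mid u)\,dq(u),$$
with $q$ unrestricted, as in Hensman et al. (2015). These are deterministic augmentations in the sense of Matthews et al., so the augmented and unaugmented divergences agree.

Write the likelihood as $e^{-V(f)}$, the marginal likelihood as $L=\mathbb E_Pe^{-V}$ and the posterior as $\hat P$. We assume that $V:C(X)\to\mathbb R$ is continuous and convex. The model has *trace term at most $T$* if
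$$\mathbb E_{f'\sim P}\,V(f+\sqrt t f')\le V(f)+tT/2\qquad\text{for all } f\in C(X),\ t>0. \tag{1}$$
For smooth $V$ this says $\operatorname{tr}\nabla^2V\le T$. Regression with noise variance $s^2$ and Gram matrix $K_{DD}$ has $T=\operatorname{tr}K_{DD}/s^2$, the quantity familiar from Titsias' bound. Logistic classification has $T=\operatorname{tr}K_{DD}/4$.

Let $M_{\rm seq}(T,\varepsilon)$ be the least $M$ such that every such model has a sparse approximation with $\mathcal{KL}[Q\|\hat P]\le\varepsilon$ on a sequential design of size at most $M$. Define $M_{\rm fix}$ likewise. Throughout, $c$ and $C$ denote positive universal constants whose values may change.

**Theorem 1.** *Let $0<\varepsilon\le1/1600$ and let $r=T/\sqrt\varepsilon$ exceed a universal constant. Then*
$$e^{cr}\le M_{\rm seq}(T,\varepsilon)\le e^{Cr},\qquad e^{cr}\le M_{\rm fix}(T,\varepsilon)\le e^{Cr\log r}.$$
*The lower bounds hold for a Cox process on the circle, even if $Q(\cdot\mid u)$ may be any Gaussian measure depending on $u$.*

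The last clause covers every Gaussian process approximation, of any rank. It also covers the modified conditionals of Shi et al. (2020), Titsias (2025) and Bui et al. (2025).

Earlier counts of inducing variables concern Gaussian noise. Burt et al. (2019, 2020) give upper and lower bounds in terms of the kernel spectrum, and name non-conjugate likelihoods as a direction for further work. Xun (2026) determines the optimal number of linear variables for Gaussian noise to within one. For general likelihoods, Zahm et al. (2022) keep the leading eigenvectors of a gradient second moment matrix, and bound the divergence in the opposite direction by the omitted eigenvalues. Our designs follow their idea. Their bound carries no rate in $M$, and section 5.1 shows that bounding the omitted gradient energy under the prior cannot give an exponent better than $r^2$.

The closest mathematical work is on sparsifying Gaussian suprema. Improving on De et al. (2026), Nadimpalli (2026) approximates a supremum of Gaussian width $T$ to mean square error $\varepsilon$ with $\exp O(r^2)$ terms, and shows that this many terms are needed. Like him we use a single Sudakov net. We treat a different class of convex functions, and count directions rather than terms. Splitting by degree and applying hypercontractivity goes back to Kahn et al. (1988) and Friedgut (1998), and De et al. (2021) study analogues for convex sets. Sequential designs are the adaptive information of Traub et al. (1988). Our Cox example is a continuous version of Derrida's (1981) random energy model, and uses the kind of chaos described by Chatterjee (2014).

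We first prove the upper bounds in finite dimensions, with constants free of the dimension, and then transfer them to infinite index sets. Next we prove a general lower bound for Cox processes. The examples complete the proof of Theorem 1 and show that its hypotheses are needed.

## 2 The finite dimensional case

In this section the prior is $\gamma=\mathcal N(0,I_n)$. The function $V$ is smooth and convex, has bounded derivatives of each order at least two, and satisfies $\Delta V\le T$. We assume $\varepsilon\le1$ and $r\ge2$, so that $T\le r$. We will reach divergence $\varepsilon/2$.

Three known results are used.

**(a)** If $F\in L^2(\gamma)$ is convex, then $\log\mathbb E_\gamma e^{-(F-\mathbb EF)}\le\frac12\operatorname{Var}_\gamma F$ (Chen, 2023, Theorem 2).

**(b)** If $\mathbb E_{x\sim\gamma}\sup_{a\in A}\langle a,x\rangle\le w$, then $A$ contains a $\rho$-net of size at most $\exp(Cw^2/\rho^2)$. This is Sudakov's inequality (Vershynin, 2018).

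**(c)** Let $e^{-\Phi}$ be a probability density with $\nabla^2\Phi\succeq I$, and let $\mathcal L=-\Delta+\nabla\Phi\cdot\nabla$. If $\psi$ lies in the spectral subspace of $\mathcal L$ for $[0,k]$, then $\|\psi\|_s\le s^{k/2}\|\psi\|_2$ for $s\ge2$. This follows from Bakry-Émery hypercontractivity (Bakry et al., 2014). Under $\gamma$ it applies to polynomials of degree at most $k$.

### 2.1 The divergence is controlled by a conditional variance

Let $x^*$ be the posterior mode, so that $\nabla V(x^*)=-x^*$, and put
$$D(x)=V(x^*+x)-V(x^*)+\langle x^*,x\rangle .$$
With the origin moved to $x^*$, the posterior is proportional to $e^{-D}\gamma$. We always take $v_1$ parallel to $x^*$. The translation then only shifts $u_1$ and leaves the sparse family unchanged, so we may work with $D$ in place of $V$.

The function $D$ is convex, with $D\ge D(0)=0$ and $\Delta D\le T$. Hence $0\preceq\nabla^2D\preceq TI$, and
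$$D(x)\le \tfrac T2|x|^2,\qquad|\nabla D|^2\le2TD,\qquad\mathbb E_\gamma D(sx)\le \tfrac T2 s^2. \tag{2}$$
In particular $\mathbb E_\gamma|\nabla D|^2\le T^2$, and Jensen's inequality gives $d\hat P/d\gamma\le e^{T/2}$.

Take $q$ to be the posterior law of $u$. Then also $dQ/d\gamma\le e^{T/2}$. Write $z=(I-\Pi)x$, and let $\mathbb E_z$ denote standard Gaussian expectation over $z$ given $u$. The chain rule and (a) give
$$\mathcal{KL}[Q\|\hat P]=\mathbb E_q\log\mathbb E_z e^{-(D-\mathbb E_zD)}\le\tfrac12\,\mathbb E_q\operatorname{Var}_zD. \tag{3}$$

### 2.2 The gradient is close to a small set

**Lemma 2.** *Let $D$ be smooth and convex, with $D\ge D(0)=0$ and $\Delta D\le T$. Put $b(x)=1+D(2x)/T$. Then $\|b\|_{L^s(\gamma)}\le Cs$ for $s\ge1$.*

*Further, let $\nu$ be a probability measure, $s\ge2$ and $m\ge1$. Let $p$ be a vector field with $\|\langle v,p\rangle\|_{L^s(\nu)}\le\eta|v|$ for all $v$. Then*
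$$\mathbb E_\nu\langle\nabla D,p\rangle\le CT\,\|b\|_{L^2(\nu)}\left(m^{-1/2}\|p\|_{L^2(\nu)}+e^{m/s}\eta\right). \tag{4}$$

*Proof.* By (2), $\sqrt{D(2x)/T}$ is $\sqrt2$-Lipschitz and has mean square at most $2$. Gaussian concentration gives the moment bound.

Consider the set
$$A=\{a:\langle a,y\rangle\le D(y)+T\text{ for all }y\}.$$
Taking $y=a/T$ shows that $|a|\le\sqrt2\,T$ on $A$. Taking $y\sim\gamma$ shows that (b) applies with $w=3T/2$. So $A$ contains a $CT/\sqrt m$-net $A'$ of size at most $e^m$.

Convexity gives $\langle\nabla D(x),y-x\rangle\le D(y)-D(x)$ and $\langle\nabla D(x),x\rangle\le D(2x)-D(x)$. Adding these,
$$\langle\nabla D(x),y\rangle\le D(y)+D(2x)\le b(x)\,(D(y)+T).$$
Thus $\nabla D(x)/b(x)\in A$, and
$$\langle\nabla D,p\rangle\le b\left(CTm^{-1/2}|p|+\max_{a\in A'}|\langle a,p\rangle|\right).$$
The maximum has $L^s(\nu)$ norm at most $e^{m/s}\sqrt2\,T\eta$. Cauchy-Schwarz now gives (4). ∎

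### 2.3 Sequential designs

The next inequality is the source of the exponent in Theorem 1.

**Lemma 3.** *Let $F$ be smooth and convex with $\Delta F\le T$. If $\mathbb E_\gamma\nabla F\nabla F^\top\preceq T^2e^{-\kappa}I$ for some $\kappa\ge1$, then $\operatorname{Var}_\gamma F\le CT^2/\kappa^2$.*

*Proof.* Let $F_j$ be the Hermite component of degree $j$. Then
$$\|F_1\|_2^2=|\mathbb E\nabla F|^2\le T^2e^{-\kappa},\qquad\sum_jj(j-1)\|F_j\|_2^2=\mathbb E\|\nabla^2F\|_{\rm HS}^2\le T^2. \tag{5}$$
So degree one and the degrees above $\kappa/100$ contribute at most $CT^2/\kappa^2$.

For $2\le k\le\kappa/100$ put
$$h=\sum_{k\le j<2k}F_j,\qquad p=\sum_{k\le j<2k}\nabla F_j/j .$$
Let $D$ be $F$ minus its tangent plane at the origin, which has the same components of degree two and above. Integration by parts gives $\mathbb E\langle\nabla D,p\rangle=\|h\|_2^2$ and $\|p\|_2^2\le\|h\|_2^2/k$.

The polynomial $\langle v,p\rangle=\sum_{k\le j<2k}(\partial_vF)_{j-1}/j$ has degree below $2k$ and $L^2$ norm at most $Te^{-\kappa/2}|v|$. By (c) we may take $\eta=s^kTe^{-\kappa/2}$ in (4). With $m=sk$ we obtain
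$$\|h\|_2^2\le\frac{CT\|h\|_2}{k\sqrt s}+CT^2(es)^ke^{-\kappa/2}.$$
Choose $s=(\kappa/k)^3$. Since $k\le\kappa/100$ we have $(es)^k\le e^{\kappa/4}$, and therefore
$$\|h\|_2^2\le CT^2\left(k/\kappa^3+e^{-\kappa/4}\right).$$
Summing over $k=2,4,8,\ldots\le\kappa/100$ finishes the proof. ∎

We now build the design. If $M\ge n$ a full basis is exact, so suppose $M<n$. After $j\ge1$ steps let
$$\Gamma_j=\mathbb E_\gamma[\nabla_zD\,\nabla_zD^\top\mid u_1,\dots,u_j],$$
regarded as an operator on the current $S^\perp$. Let $v_{j+1}$ be a measurably chosen leading eigenvector. By Bessel's inequality,
$$\sum_{j=1}^M\mathbb E_\gamma\|\Gamma_j\|=\sum_{j=1}^M\mathbb E_\gamma\langle v_{j+1},\nabla D\rangle^2\le T^2 .$$
Stop at a deterministic $j\le M$ with $\mathbb E_\gamma\|\Gamma_j\|\le T^2/M$.

Where $\|\Gamma_j\|\le T^2e^{-\kappa}$, Lemma 3 applies to $D$ as a function of $z$. Elsewhere, the identities in (5) give $\operatorname{Var}_zD\le\|\Gamma_j\|+T^2\le2e^\kappa\|\Gamma_j\|$. Hence (3) yields
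$$2\,\mathcal{KL}[Q\|\hat P]\le \frac{CT^2}{\kappa^2}+\frac{2e^{\kappa+T/2}\,T^2}{M}.$$
Take $\kappa$ to be a large constant multiple of $r$, and $M=\lceil e^{3\kappa}\rceil$. The right hand side is then at most $T^2/r^2=\varepsilon$.

### 2.4 Fixed designs

Let $S$ be spanned by $x^*$ and the leading $M-1$ eigenvectors of $\mathbb E_\gamma\nabla D\nabla D^\top$. Now $Q$ is the product of $q$ and a standard Gaussian in $z$. In this subsection unlabelled norms are taken under $Q$. For $v\perp S$ we have
$$\|\partial_vD\|_2^2\le e^{T/2}T^2|v|^2/M. \tag{6}$$

Write the density of $q$ as $e^{-U}$. Prékopa's theorem gives $\nabla^2U\succeq I$, and differentiation gives
$$\nabla^2U=I+\mathbb E_{\hat P}[\nabla_u^2D\mid u]-\operatorname{Cov}_{\hat P}(\nabla_uD\mid u)\preceq(1+T)I .$$
Thus (c) applies to $Q$. Its generator is a commuting sum $\mathcal L=\mathcal L_u+\mathcal L_z$, where $\mathcal L_z$ is the Ornstein-Uhlenbeck operator.

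Put $g=D-\mathbb E_zD$ and $d=\|g\|_2$. By (3) it suffices to show $d\le\sqrt\varepsilon$. Suppose instead that $d>\sqrt\varepsilon=T/r$.

We first show that much of $g$ has low frequency. Its Hessian is a difference of two positive semidefinite matrices of trace at most $T$, so $\|\nabla^2g\|_{\rm HS}^2\le2T^2$. Let $\mathcal E=\|\nabla g\|_2^2=\langle g,\mathcal Lg\rangle$. Bochner's identity states that $\|\mathcal Lg\|_2^2=\mathbb E_Q\|\nabla^2g\|^2_{\rm HS}+\mathbb E_Q\langle\nabla g,\nabla^2\Phi\,\nabla g\rangle$, where $\Phi=U+|z|^2/2$. Therefore
$$\mathcal E^2\le d^2\|\mathcal Lg\|_2^2\le d^2\left(2T^2+(1+T)\mathcal E\right).$$
It follows that $\mathcal E\le\sqrt2\,Td+(1+T)d^2\le3rd^2$. So the spectral projection $h=\mathbf 1_{[0,6r]}(\mathcal L)g$ satisfies $\|h\|_2^2\ge d^2/2$.

Since $\mathbb E_zh=0$ we may define $p=\nabla_z\mathcal L_z^{-1}h$. Integration by parts in $z$ gives
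$$\mathbb E_Q\langle\nabla D,p\rangle=\|h\|_2^2\ge d^2/2,\qquad\|p\|_2\le d .$$
For $v\perp S$ the derivative $\partial_v$ lowers the Hermite degree in $z$ by one, so
$$\langle v,p\rangle=(\mathcal L_z+1)^{-1}\mathbf 1_{[0,6r]}(\mathcal L+1)\,\partial_vD .$$
By (c) and (6) we may take $\eta=s^{3r}e^{T/4}T/\sqrt M$ in (4). Also
$$\|b\|_2\le\|b\|_{2r}\le e^{T/(4r)}\|b\|_{L^{2r}(\gamma)}\le Cr.$$
With $m=s=C_1r^4$ and $C_1$ large, (4) becomes
$$\frac{d^2}2\le\frac{Td}{4r}+\frac{CrT^2(C_1r^4)^{3r}e^{r/4}}{\sqrt M}.$$
This contradicts $d>T/r$ once $M\ge e^{Cr\log r}$.

## 3 Passage to an infinite index set

Apply Gram-Schmidt to the $k_x$ along a dense sequence in $X$, obtaining an orthonormal basis $(e_i)$ of $H$. Then $f=\sum_i\xi_ie_i$ uniformly almost surely, with $\xi_i=\hat e_i(f)$ (Bogachev, 1998). The function $V$ has a continuous affine minorant, so $L<\infty$. By (1) it is integrable.

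Define
$$V_n(x)=\mathbb E\,V\Big(\sum_{i\le n}x_ie_i+\sum_{i>n}\xi_ie_i\Big).$$
This function is convex. By Jensen's inequality it is finite and satisfies (1) on $\mathbb R^n$.

Let $W$ be its convolution with a smooth even density supported in the ball of radius $\sqrt\tau$. Then $W$ also satisfies (1), and letting $t\to0$ gives $\Delta W\le T$. As this holds for every $\tau$, the gradient of $V_n$ is $T$-Lipschitz. So $W$ meets the assumptions of section 2, and $V_n\le W\le V_n+\tau T/2$.

Take the approximation built in section 2 for $W$, and extend it by the prior on $(\xi_i)_{i>n}$. It is sparse for the original model, and $\mathbb E_QV=\mathbb E_QV_n\le\mathbb E_QW$. Applying the identity $\mathcal{KL}[Q\|\hat P]=\mathcal{KL}[Q\|P]+\mathbb E_QV+\log L$ to both models gives
$$\mathcal{KL}[Q\|\hat P]\le\frac\varepsilon2+\frac{\tau T}2+\log\frac{\mathbb E e^{-V}}{\mathbb E e^{-V_n}} .$$
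Martingale convergence and Fatou's lemma give $\liminf_n\mathbb Ee^{-V_n}\ge\mathbb Ee^{-V}$. Taking $\tau$ small and $n$ large proves both upper bounds of Theorem 1. The inducing variables used are finite linear combinations of point values.

## 4 A lower bound for Cox processes

Let $X$ be a compact abelian group with Haar probability measure $dx$. Let $P$ be stationary with variance $\sigma^2>0$, and let $\lambda$ be the largest eigenvalue of its covariance operator on $L^2(X)$. Unlabelled expectations are now under $P$.

Consider a Poisson process with intensity $\rho\,e^{f(x)}$. The base rate $\rho$ has an independent gamma prior with shape $\alpha$ and rate $\beta$. Put
$$\Lambda=\int e^{f(x)}dx,\qquad G=\log(1+\Lambda/\beta),\qquad\mu(dx)=\frac{e^{f(x)}}{\beta+\Lambda}\,dx,\qquad w=\mu(X)\le1 .$$
Integrating out $\rho$, a pattern $Y$ of $N$ events has $V=(N+\alpha)G-\sum_{y\in Y}f(y)$ up to a constant. Differentiating,
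$$\nabla G=\int k_x\,d\mu,\qquad\nabla^2G=\int k_x\otimes k_x\,d\mu-\nabla G\otimes\nabla G\succeq0. \tag{7}$$
So $V$ is convex and (1) holds with $T=(N+\alpha)\sigma^2$.

We take $0<\alpha\le1$, let $\beta$ be the median of $\Lambda$, and observe the empty pattern. Then $V=\alpha G$. This observation is not unusual, since its probability is $L\ge\frac12\,2^{-\alpha}\ge\frac14$.

For a sequential design define
$$\omega=\mathbb E\int|\Pi k_x|^2\,\mu(dx).$$
This measures how much prior variance the design explains at the places where the intensity is high.

**Theorem 4.** *Suppose $\mathbb E\|f\|_\infty\le\sigma^2/8$. For every sequential design, and every $Q$ whose conditionals given $u$ are Gaussian,*
$$\mathcal{KL}[Q\|\hat P]\ge\alpha^2\left(\tfrac1{600}-20\sigma^4(\lambda+\omega)\right).$$

The hypothesis forces $\sigma\ge1$. By stationarity $\mathbb E\mu(dx)=(\mathbb Ew)\,dx$, so a fixed design has $\omega\le\sum_j\int v_j^2\,dx\le M\lambda$. The proof of the theorem occupies the next three subsections.

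### 4.1 The posterior is not the prior

Let $R=|\nabla G|^2$, so that $0\le R\le\sigma^2w$. For bounded Lipschitz $\varphi$, Gaussian integration by parts gives
$$\mathbb E\Big[\varphi(G)\int f\,d\mu\Big]=\mathbb E\big[\varphi(G)(\sigma^2w-R)\big]+\mathbb E\big[\varphi'(G)R\big].$$
With $\varphi=1$ we find $\mathbb E(\sigma^2w-R)\le\sigma^2/8$. The choice of $\beta$ gives $\mathbb Ew\ge1/4$, so $\mathbb ER\ge\sigma^2/8$.

Next let $\varphi(G)$ be $G-\mathbb EG$ clipped to $[-\frac14,\frac14]$. Then
$$\mathbb E\big[R\,\mathbf 1\{|G-\mathbb EG|<\tfrac14\}\big]\le\tfrac14\left(\tfrac{\sigma^2}8+\tfrac{\sigma^2}8\right)=\tfrac{\sigma^2}{16}.$$
As $R\le\sigma^2$, we conclude that $P(|G-\mathbb EG|\ge\frac14)\ge\frac1{16}$.

The function $e^{-s}-1+s$ is nonnegative, and is at least $11\alpha^2/384$ when $|s|\ge\alpha/4$. Hence $\mathbb Ee^{-(V-\mathbb EV)}\ge1+\alpha^2/560$, which gives
$$e^{-\mathbb EV}/L\le1-\alpha^2/600. \tag{8}$$

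### 4.2 A Gaussian conditional sees only two averaged derivatives

Put $\bar V=\mathbb E[V\mid u]$, $\bar L=\mathbb E[e^{-V}\mid u]\le1$ and
$$\Theta=\tfrac12\big|\mathbb E[\nabla V\mid u]\big|^2+\tfrac12\big\|\mathbb E[\nabla^2V\mid u]\big\|_{\rm HS}^2 .$$
Write $P_u$, $Q_u$ and $\hat P_u$ for the conditional measures. We may assume the divergence is finite, so that $Q_u\ll P_u$ for $Q$-almost every $u$.

By the Feldman-Hájek theorem (Bogachev, 1998), $Q_u$ is the law of
$$f+a+\sum_i(s_i-1)\hat e_i(f)\,e_i,\qquad f\sim P_u.$$
Here $a\in S^\perp$, $(e_i)$ is an orthonormal basis of $S^\perp$, $s_i>0$ and $\sum_i(s_i-1)^2<\infty$. Since $\log s\le s-1$,
$$\mathcal{KL}[Q_u\|P_u]=\tfrac12|a|^2+\tfrac12\sum_i(s_i^2-1-2\log s_i)\ge\tfrac12|a|^2+\tfrac12\sum_i(s_i-1)^2 .$$
Convexity of $V$ and integration by parts give
$$\mathbb E_{Q_u}V\ge\bar V+\langle a,\mathbb E[\nabla V\mid u]\rangle+\sum_i(s_i-1)\,\mathbb E[\partial_{e_i}^2V\mid u].$$
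Adding these and completing the squares, we obtain
$$\mathcal{KL}[Q_u\|\hat P_u]\ge\delta(u):=\max\{0,\ \bar V-\Theta+\log\bar L\}.$$

The chain rule and the Gibbs variational principle now give
$$e^{-\mathcal{KL}[Q\|\hat P]}\le\mathbb E_{\hat P}\,e^{-\delta}=L^{-1}\,\mathbb E\min\{\bar L,e^{-\bar V+\Theta}\}.$$
The map $t\mapsto\min(1,e^t)$ is $1$-Lipschitz, so the minimum is at most $e^{-\bar V}+\Theta$. Since $\bar V\ge0$, Taylor's theorem gives $\mathbb Ee^{-\bar V}\le e^{-\mathbb EV}+\frac12\operatorname{Var}\bar V$. Using (8), $L\ge\frac14$ and $t\ge1-e^{-t}$, we arrive at
$$\mathcal{KL}[Q\|\hat P]\ge\alpha^2/600-2\operatorname{Var}\bar V-4\,\mathbb E\Theta. \tag{9}$$

### 4.3 The averaged derivatives are small

Let $F$ be a Hilbert space valued function with bounded derivative. Given $u_1,\dots,u_{j-1}$, the quantity $\mathbb E[F\mid u_1,\dots,u_j]$ is a function of the standard normal $u_j$, with derivative $\mathbb E[\partial_{v_j}F\mid u_1,\dots,u_j]$. The Poincaré inequality, applied to each martingale increment, gives
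$$\mathbb E\big|\mathbb E[F\mid u]-\mathbb EF\big|^2\le\mathbb E\sum_j|\partial_{v_j}F|^2. \tag{10}$$
We have $(\partial_vG)^2\le\int v^2d\mu$ and $\sum_jv_j(x)^2=|\Pi k_x|^2$. Hence $\operatorname{Var}\bar V\le\alpha^2\omega$.

Now let $F=\int\Psi\,d\mu$ with $|\Psi|\le B$. Then $\partial_vF=\int\Psi v\,d\mu-F\int v\,d\mu$, so the right hand side of (10) is at most $4B^2\omega$. Apply this with $\Psi=k_x$ and with $\Psi=k_x\otimes k_x$. The squared norms of the corresponding means are at most $\iint K\le\lambda$ and $\iint K^2\le\sigma^2\lambda$. By (7), $0\preceq\nabla^2G\preceq\int k_x\otimes k_x\,d\mu$, and so
$$\mathbb E\Theta\le\tfrac12\alpha^2\left(\lambda+4\sigma^2\omega+\sigma^2\lambda+4\sigma^4\omega\right).$$
Substituting into (9) proves Theorem 4. ∎

## 5 Examples

### 5.1 The periodic kernel needs exponentially many variables

On $X=\mathbb R/\mathbb Z$ take
$$K(x,y)=\sigma^2\exp\{-2n^2\sin^2\pi(x-y)\},$$
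where the inverse lengthscale $n$ is large. Here $\lambda=\int K(0,y)\,dy\le\sigma^2/n$.

The increments of $f$ have standard deviation of order $\sigma\min(1,n|x-y|)$, and those of $f'/n$ have at most this order. The inequalities of Sudakov and Dudley therefore give universal $c_0\le1$ and $C_0$ with
$$2c_0\sigma\sqrt{\log n}\le\mathbb E\sup f\le\mathbb E\|f\|_\infty\le C_0\sigma\sqrt{\log n},\qquad\mathbb E\|f'\|_\infty\le C_0\sigma n\sqrt{\log n}.$$
Set $\sigma=A_0\sqrt{\log n}$ with $A_0=\max(8C_0,6/c_0)$. Then Theorem 4 applies. It remains to show that a sequential design cannot find the peaks of $f$.

Put $\theta_x=|\Pi k_x|^2/\sigma^2\in[0,1]$ and $m_x=\sum_ju_jv_j(x)/\sigma$. Note that $\int\theta_x\,dx\le M/n$. Successive conditioning gives $\mathbb E\exp(\pm tm_x-t^2\theta_x/2)=1$ for $t>0$, so
$$\mathbb E\big[(\cosh tm_x-1)e^{-t^2\theta_x/2}\big]=\mathbb E\big[1-e^{-t^2\theta_x/2}\big]\le \tfrac12t^2\,\mathbb E\theta_x .$$
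Given $u$, we have $f(x)/\sigma\sim\mathcal N(m_x,1-\theta_x)$. Markov's inequality and $e^y\le2(\cosh y-1)+2$ give
$$\mathbb E\big[\theta_x\mathbf 1\{f(x)\ge t\sigma\}\big]\le e^{-t^2/2}\,\mathbb E\big[\theta_xe^{tm_x-t^2\theta_x/2}\big]\le(t^2+2)e^{-t^2/2}\,\mathbb E\theta_x. \tag{11}$$
Choose $t=\frac12c_0\sqrt{\log n}$ and $a=c_0^2/16$. Then $e^{-t^2/2}=n^{-2a}$ and $t\sigma\ge3\log n$.

Let $J=1+\|f'\|_\infty$. For every $x$ we have $\Lambda\ge e^{f(x)}/J$, so the density of $\mu$ is at most $J$. By Gaussian concentration and Markov's inequality, with probability tending to one both $\sup f\ge2t\sigma$ and $J\le n^2$. For large $n$ the median of $\Lambda$ therefore satisfies
$$\beta\ge e^{2t\sigma}/n^2\ge ne^{t\sigma}.$$

Split the integral defining $\omega$ according to whether $f(x)<t\sigma$ and whether $J>n^{1+a}$. By (11),
$$\frac\omega{\sigma^2}\le\frac{e^{t\sigma}}\beta+P(J>n^{1+a})+n^{1+a}(t^2+2)n^{-2a}\frac Mn\le CMn^{-a}\log n .$$
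So for large $n$ and all $M\le n^{a/2}$, Theorem 4 gives
$$\mathcal{KL}[Q\|\hat P]\ge\alpha^2/1200 .$$

Finally take $\alpha=40\sqrt\varepsilon$ and $\log n=r/(40A_0^2)$. The trace term is at most $\alpha\sigma^2=T$, and the divergence exceeds $\varepsilon$ whenever $M\le\exp\{ar/(80A_0^2)\}$. This completes the proof of Theorem 1. ∎

The obstacle is the linearity of the inducing variables, since the single nonlinear variable $\Lambda$ would be exact. The example also shows why Lemma 3 cannot be replaced by a Poincaré inequality. By section 4.1, a fixed design omits gradient energy at least $\alpha^2\sigma^2(1/8-M/n)$. This is of order $T^2/\log n$ when $M\le n/16$, so that route can certify no exponent better than $r^2$.

### 5.2 Polynomially many variables may gain only a constant factor over one

In the setting of section 2.1, the prior shifted to the mode uses one inducing variable and has divergence at most $\mathbb E_\gamma D\le T/2$. In contrast, *for each $B>0$ and all large $T$, there is a model with trace term at most $T$ in which every sparse approximation on a fixed design of size at most $T^B$ has divergence at least $T/(17(B+3)^2)$.*

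To see this, use the empty pattern on the cyclic group of order $n$, with independent values $f(i)=\sigma x_i$. We now set
$$\theta=\frac1{B+3},\quad\alpha=n^\theta,\quad\sigma=\frac4\theta\sqrt{\log n},\quad t=\sqrt{2(1-\theta)\log n},\quad\beta=e^{\sigma t}.$$
Let $n$ be the largest integer with $\alpha\sigma^2\le T$, so that $\alpha\log n=(1-o(1))\,\theta^2T/16$.

The event $\max_ix_i\le t$ has probability at least $e^{-2\alpha}$, and on it $V\le\alpha\log2$. Thus $\log L\ge-3\alpha$. Since $\mathbb E\max_ix_i\sim\sqrt{2\log n}$, for large $n$ we also have
$$\mathbb EV\ge\alpha\big(\sigma(\mathbb E\max_ix_i-t)-\log n\big)\ge\alpha\log n .$$
For a fixed design $\bar V$ is convex in $u$. The Gibbs variational principle and (a) give
$$\mathcal{KL}[Q\|\hat P]\ge\log L-\log\mathbb Ee^{-\bar V}\ge\log L+\mathbb EV-\tfrac12\operatorname{Var}\bar V .$$
By (10), $\operatorname{Var}\bar V\le\alpha^2M\sigma^2/n=o(1)$. The divergence is therefore at least $\alpha(\log n-3)-o(1)$, as claimed.

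### 5.3 Quadratic log likelihoods

With Gaussian noise, $D=\frac12\sum_j\lambda_jx_j^2$ in a suitable basis, where $\lambda_1\ge\lambda_2\ge\dots\ge0$ and $\sum_j\lambda_j\le T$. Keeping the mode and the first $M-1$ coordinates gives the known spectral bound (Burt et al., 2020; Xun, 2026)
$$\mathcal{KL}[Q\|\hat P]\le\tfrac12\sum_{j\ge M}\big(\lambda_j-\log(1+\lambda_j)\big)\le\frac{T^2}{4M}.$$
So $\lceil r^2/4\rceil$ variables suffice, against $e^{cr}$ for the Cox process.

Quadratics also show that both hypotheses of Theorem 1 are needed. For any design the optimal sparse divergence is $\log L-\log\mathbb Ee^{-\bar V}$. Fix $M$ and let $n\to\infty$.

* For $V=|x|^2/\sqrt n$ on $\mathbb R^n$ it equals $(n-M)\big(n^{-1/2}-\frac12\log(1+2n^{-1/2})\big)$, which tends to $1$. Here $\mathcal{KL}[P\|\hat P]\le1$, so a bound on that divergence cannot replace (1).
* The non-convex function $V=n^{-1/2}\sum_{i\le n}x_ix_{n+i}$ on $\mathbb R^{2n}$ satisfies (1) with $T=0$. Here $\log L\to\frac12$ and $|\bar V|\le(|u|^2+M)/(2\sqrt n)$, so the optimal divergence tends to $\frac12$.

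## 6 Conclusion

For log-concave likelihoods of the whole function, the trace term alone bounds the number of inducing variables, whatever the kernel and index set. The bound is exponential in $T/\sqrt\varepsilon$. In the worst case, this cannot be avoided by optimizing interdomain features, by choosing them sequentially or by freeing the Gaussian conditional.

The exponent is determined up to a constant factor for sequential designs. For fixed designs we have not removed a factor of $\log r$. The upper bounds concern what a free-form $q$ can represent, and do not address the cost of finding it. The lower bound uses a prior with large variance and short lengthscale, and particular models may need far fewer variables. A polynomial guarantee for the whole class would need more than linear variables with Gaussian conditionals, for instance the nonlinear deterministic augmentations that Matthews et al. already permit.
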